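\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\argmax}{\operatornamewithlimits{arg\,max}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\oP}{o_{\mathbb{P}}(1)}
\newcommand{\z}{\mathbf{z}}

\title{\bf LinDA revisited: a short proof of asymptotic FDR control for microbiome compositional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LinDA tests for differential abundance by regressing centered log-ratios on covariates and recentering the coefficients at their mode. Zhou, He, Chen and Zhang proved that it controls the false discovery rate asymptotically. We give a short, self-contained proof of their theorem. The procedure rejects a positive fraction of the hypotheses, so a vanishing fraction of inaccurate p-values cannot matter, and it is enough to approximate the p-value of a single taxon. The proof uses no exponential inequality and no union bound over taxa. It also shows that the restriction on the number of taxa can be deleted and that the covariates need only finite second moments.
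\end{abstract}

\section{Background}

Sequencing measures the relative abundances of microbial taxa, whereas the scientific question usually concerns absolute abundances. The centered log-ratio (CLR) transformation \cite{Aitchison} removes the unknown scale of each sample, but it shifts the regression coefficients of all taxa by one unknown amount. The LinDA method of Zhou, He, Chen and Zhang \cite{Zhou} estimates this shift by a kernel mode, removes it, and passes the resulting p-values to the Benjamini--Hochberg (BH) procedure \cite{BH}. Their main theorem says that the false discovery rate (FDR) is at most the nominal level in the limit of many taxa and many samples.

The only proof of this theorem that we know is the original one. It establishes consistency of all the variance estimators simultaneously, consistency of the mode, and two uniform laws of large numbers for the studentized statistics. Its treatment of the mode follows Parzen \cite{Parzen}, and its last step follows Storey, Taylor and Siegmund \cite{Storey}.

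Several other works are close to our argument. Armstrong \cite{Armstrong} analyzes BH through a one-sided bound on the number of small null p-values. Ignatiadis and Sen \cite{IS} and Nandy, Ling and Ignatiadis \cite{Nandy} obtain asymptotic FDR control for empirical Bayes methods by comparing estimated p-values with oracle ones. Roquain and Verzelen \cite{RV} make an oracle comparison for BH with an estimated null location and scale. Chi \cite{Chi} studies when BH rejects a positive fraction of the hypotheses and explains the role of an unbounded likelihood ratio.

In this paper, we give a proof for LinDA in which the data-dependent p-values are never approximated uniformly over taxa. We borrow the oracle comparison from \cite{IS,Nandy}, the form of the final inequality from \cite{Storey,Armstrong}, and the likelihood ratio idea from \cite{Chi}. Like \cite{Zhou}, we use the translation equivariance of the mode and Parzen's Fourier bound. Treating the smoothing bias in the Fourier domain is also classical \cite{WL}. No result of these papers is assumed.

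\section{Results}

\noindent{\bf Statement}
Theorem \ref{thm} in Section \ref{sec-fdr} is Theorem 1 of \cite{Zhou}, with the same procedure and the same conclusion. We prove it without using two of its assumptions: sub-Gaussian covariates, and the bound $m=o(e^{Cn})$ on the number of taxa $m$ in terms of the sample size $n$.

\medskip
\noindent{\bf Argument}
We fix the design. The bias-corrected coefficients, multiplied by $\sqrt n$, are then exactly i.i.d.\ variables minus their kernel mode. One Fourier integral shows that this mode tends to zero (Lemma \ref{lem-mode}). The $\chi^2$ law of one residual sum of squares then shows that any given p-value is close to an oracle p-value. By Markov's inequality, so are all but a vanishing fraction of them (Lemma \ref{lem-p}). The BH threshold stays away from zero, which we check at a single point (Lemma \ref{lem-signal}), so the exceptional taxa are negligible. Table \ref{tab} lists what this replaces.

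\begin{table}[ht]
\centering\small
\caption{The two proofs. Lemmas S2--S4 are those of \cite{Zhou}.}\label{tab}
\begin{tabular}{p{0.13\textwidth}p{0.45\textwidth}p{0.32\textwidth}}
\hline
Step & Original proof & Present proof\\
\hline
Variances & Maximal error over all taxa, by Chernoff bounds, concentration and perturbation of the Gram matrix, and a union bound (Lemma S2) & $\chi^2_\nu/\nu\to1$ for one taxon\\[3pt]
Mode & Separate estimates for the CLR noise, the design factor, the smoothing bias and the sampling error (Lemma S3) & The CLR noise cancels, and one integral bounds the rest\\[3pt]
Rejection counts & Two uniform laws for the dependent, studentized statistics (Lemma S4), then uniform convergence of two ratios & Chebyshev at one point, and Glivenko--Cantelli for i.i.d.\ uniform variables\\
\hline
\end{tabular}
\end{table}

\section{Discussion}

In \cite{Zhou}, sub-Gaussianity and the bound on $m$ serve to control the worst of the $m$ variance estimates. They disappear here because the false discovery proportion is insensitive to a few taxa once the number of rejections is of order $m$.

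One step needs more care than it receives in \cite{Zhou}. Condition (x) of the theorem permits equality, in contrast with the strict inequality in \cite[Theorem 4.2]{Armstrong}. A law of large numbers at the cutoff $t_0$ of that condition therefore does not, on its own, show that the BH cutoff is bounded. Lemma \ref{lem-signal} finds another cutoff at which there is a fixed margin.

The proof keeps the remaining limitations of the theorem. The errors are Gaussian and independent before the CLR transformation. Condition (x) also forces a non-vanishing fraction of differential taxa, so the global null is not covered.

\section{Conclusions}

The FDR guarantee of LinDA follows from consistency of the mode and an approximation for one taxon. It holds however fast the number of taxa grows relative to the sample size, and for covariates with finite second moments.

\section{Methods}

\subsection{Setup}
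We recall the model and procedure of \cite{Zhou}. Let $Y_{is}$ be the read count of taxon $i\le m$ in sample $s\le n$. Write $\z_s=(u_s,1,\mathbf c_s^\top)^\top$, where $u_s$ is the covariate under study and $\mathbf c_s\in\mathbb R^d$ collects the others. The CLR data $W_{is}=\log Y_{is}-m^{-1}\sum_j\log Y_{js}$ are modeled by
\begin{equation}\label{model}
W_{is}=u_s(\alpha_i-\bar\alpha)+(1,\mathbf c_s^\top)(\boldsymbol\beta_i-\bar{\boldsymbol\beta})+\varepsilon_{is}-\bar\varepsilon_s .
\end{equation}
A bar denotes an average over taxa, and $\varepsilon_{is}$ is an error with scale $\sigma_i$. The $i$th null hypothesis is $\alpha_i=0$.

\subsection{OLS estimation}
Regress $W_{is}$ on $\z_s$ by ordinary least squares (OLS), separately for each $i$. Let $\tilde\alpha_i$ be the fitted coefficient of $u_s$, and let $\hat\sigma_i^2$ be the residual sum of squares divided by $\nu=n-d-2$. The $(1,1)$ entries of $(n^{-1}\sum_s\z_s\z_s^\top)^{-1}$ and $\{\E(\z_1\z_1^\top)\}^{-1}$ are denoted by $\hat\rho$ and $\rho$. On a singular design, the procedure may be defined arbitrarily.

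\subsection{Bias correction}
Let $K$ be an even probability density and $h>0$ a nonrandom bandwidth. The corrected coefficients are
\begin{equation}\label{correct}
\hat\alpha_i=\tilde\alpha_i+\tilde\alpha,\qquad\text{where}\quad
-\sqrt n\,\tilde\alpha\in\argmax_{x\in\mathbb R}\frac1{mh}\sum_{i=1}^mK\Big(\frac{x-\sqrt n\,\tilde\alpha_i}{h}\Big).
\end{equation}
Any measurable choice of maximizer is allowed.

\subsection{Testing procedure}
Let $F_\nu$ and $\Phi$ be the distribution functions of $t_\nu$ and $N(0,1)$. Put
\[
T_i=\frac{\sqrt n\,\hat\alpha_i}{\sqrt{\hat\rho}\,\hat\sigma_i},\qquad p_i=2F_\nu(-|T_i|).
\]
At level $q\in(0,1)$, LinDA rejects when $|T_i|>t^*$. Here $t^*$ is the least $t\in[0,\infty]$ with $2mF_\nu(-t)\le q\,\#\{i:|T_i|>t\}$. To pass to the p-value scale, define
\[
R(x)=\#\{i:p_i<x\},\qquad V(x)=\#\{i:\alpha_i=0,\ p_i<x\},\qquad \tau=2F_\nu(-t^*).
\]
Then
\begin{equation}\label{BH}
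\tau=\max\{x\ge0:mx\le qR(x)\},\qquad
\mathrm{FDR}_{m,n}(t^*)=\E\Big\{\frac{V(\tau)}{1\vee R(\tau)}\Big\}.
\end{equation}

\subsection{Asymptotic FDR control}\label{sec-fdr}
The conditions are numbered as in \cite{Zhou}, and $C,C_1,C_2$ are positive constants. The law of $\z_s$ is fixed. The laws of $\alpha_i$ and $\sigma_i$ may depend on $n$.

\begin{theorem}[Zhou, He, Chen and Zhang]\label{thm}
Assume the following.
\begin{enumerate}\itemsep0pt
\item[(i)] The $\z_s$ are i.i.d.\ with sub-Gaussian entries, and the eigenvalues of $\E(\z_1\z_1^\top)$ exceed $C$.
\item[(ii)] The $\sigma_i$ are i.i.d., and $C_1<\sigma_i<C_2$ almost surely.
\item[(iii)] The $\varepsilon_{is}/\sigma_i$ are i.i.d.\ $N(0,1)$.
\item[(iv)] The $\alpha_i$ are i.i.d.
\item[(v)] All the variables $\z_s$, $\sigma_i$, $\varepsilon_{is}/\sigma_i$ and $\alpha_i$ are mutually independent.
\item[(vi)] For large $n$, the density $f_n$ of $\sqrt n\alpha_1+\sqrt\rho\,\varepsilon_{11}$ has its unique maximum at $0$. For each $\epsilon>0$ there is $\delta>0$ with $|f_n(x)-f_n(0)|>\delta$ for all $n$ and all $|x|>\epsilon$.
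\item[(vii)] The function $k(\omega)=\int e^{-\imath\omega y}K(y)\,dy$ satisfies $\|k\|_1=\int|k(\omega)|\,d\omega<\infty$.
\item[(viii)] $h\to0$ and $mh^2\to\infty$.
\item[(ix)] $m=o(e^{Cn})$.
\item[(x)] For some $t_0$ and all large $n$, we have $2F_\nu(-t_0)\le qS_{\infty,n}(t_0)$. Here $S_{\infty,n}(t)=\PP\{|\mathcal E+\sqrt n\alpha_1/(\sqrt\rho\,\sigma_1)|>t\}$, with $\mathcal E\sim N(0,1)$ independent of $(\alpha_1,\sigma_1)$.
\end{enumerate}
Then
\[
\limsup_{m,n\to\infty}\mathrm{FDR}_{m,n}(t^*)\le q .
\]
\end{theorem}

Our proof never uses (ix), and it uses sub-Gaussianity only through $\E\|\z_1\|^2<\infty$. Under (vii), $K$ agrees almost everywhere with the inverse Fourier transform of $k$, which is continuous and vanishes at infinity. We identify $K$ with this function, as the proof in \cite{Zhou} does. In particular, the maximum in \eqref{correct} is attained. Likewise, $f_n$ is the continuous density of a Gaussian mixture.

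\section*{Supplementary notes}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Technical details}

Besides Fourier inversion, the normal linear model and elementary limit theorems, we use two textbook facts \cite[Lemma 2.11 and Theorem 19.1]{vdV}. P\'olya's theorem says that distribution functions converging pointwise to a continuous distribution function converge uniformly. The Glivenko--Cantelli theorem says that the empirical distribution function of an i.i.d.\ sequence converges uniformly to the true one, almost surely.

All limits are taken along an arbitrary fixed sequence of pairs $(m,n)$ with $m,n\to\infty$. By the strong law of large numbers, almost every sequence $\z_1,\z_2,\ldots$ gives a design that is eventually nonsingular and has $\hat\rho\to\rho>0$. By (v), conditioning on this sequence leaves the law of the $\alpha_i$, $\sigma_i$ and $\varepsilon_{is}$ unchanged. The conditional FDR is at most one, so by the reverse Fatou lemma it suffices to bound its limit superior. We may therefore assume that \emph{the design is nonrandom and $\hat\rho\to\rho$}.

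Write $\tilde\alpha_i=\sum_sw_sW_{is}$, where the OLS weights satisfy $\sum_sw_s^2=\hat\rho/n$. Set
\[
Z_i=\sqrt{n/\hat\rho}\,\sum_{s=1}^nw_s\frac{\varepsilon_{is}}{\sigma_i},\qquad
A_i=\sqrt n\,\alpha_i+\sqrt{\hat\rho}\,\sigma_iZ_i .
\]
The $Z_i$ are i.i.d.\ $N(0,1)$ and independent of all the $\alpha_j$ and $\sigma_j$. By \eqref{model}, $\sqrt n\,\tilde\alpha_i=A_i-\bar A$. Putting $M=\bar A-\sqrt n\,\tilde\alpha$, we can rewrite \eqref{correct} as
\begin{equation}\label{identity}
\sqrt n\,\hat\alpha_i=A_i-M,\qquad M\in\argmax_{x\in\mathbb R}\hat f(x),\qquad
\hat f(x)=\frac1{mh}\sum_{i=1}^mK\Big(\frac{x-A_i}h\Big).
\end{equation}
Define the oracle statistics and p-values, which are i.i.d.\ across taxa, by
\[
T_i^\circ=\frac{A_i}{\sqrt{\hat\rho}\,\sigma_i},\qquad p_i^\circ=2\Phi(-|T_i^\circ|).
\]
The theorem will follow from three lemmas about this fixed design.

\begin{lemma}\label{lem-mode}
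Under (ii)--(viii), $M=\oP$.
\end{lemma}

\begin{lemma}\label{lem-p}
Under (ii)--(viii), $D_\epsilon:=m^{-1}\#\{i:|p_i-p_i^\circ|>\epsilon\}=\oP$ for each $\epsilon>0$.
\end{lemma}

\begin{lemma}\label{lem-signal}
Under (ii)--(v) and (x), there is $x_0>0$ such that $\PP(p_1^\circ<x_0)\ge3x_0/q$ for all large $n$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem-mode}]
The Fourier transforms of $\hat f$ and $f_n$ are $k(h\omega)\hat\varphi(\omega)$ and $\varphi_\rho(\omega)$, where
\[
\hat\varphi(\omega)=\frac1m\sum_{i=1}^me^{-\imath\omega A_i},\qquad
\varphi_r(\omega)=\E\big(e^{-\imath\omega\sqrt n\alpha_1}\big)\,\E\big(e^{-r\sigma_1^2\omega^2/2}\big).
\]
Both transforms are integrable. The average $\hat\varphi(\omega)$ has mean $\varphi_{\hat\rho}(\omega)$ and variance at most $1/m$. By Fourier inversion, $\Delta=\sup_x|\hat f(x)-f_n(x)|$ therefore satisfies
\begin{align}
2\pi\,\E\Delta&\le\int\E\big|k(h\omega)\hat\varphi(\omega)-\varphi_\rho(\omega)\big|\,d\omega\nonumber\\
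&\le\frac{\|k\|_1}{h\sqrt m}+\int\max_{C_1\le\sigma\le C_2}\Big|k(h\omega)e^{-\hat\rho\sigma^2\omega^2/2}-e^{-\rho\sigma^2\omega^2/2}\Big|\,d\omega .\label{fourier}
\end{align}
The first term tends to zero by (viii). Since $k$ is continuous and $|k|\le k(0)=1$, the last integrand tends to zero pointwise and is at most $2e^{-\rho C_1^2\omega^2/4}$ once $\hat\rho\ge\rho/2$. Dominated convergence gives $\E\Delta\to0$.

From $\hat f(M)\ge\hat f(0)$ we get $0\le f_n(0)-f_n(M)\le2\Delta$ for large $n$. With $\epsilon$ and $\delta$ as in (vi), it follows that $\PP(|M|>\epsilon)\le\PP(2\Delta>\delta)\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-p}]
We have $\E D_\epsilon\le\max_i\PP(|p_i-p_i^\circ|>\epsilon)$. So it suffices to prove $p_i-p_i^\circ=\oP$ for an arbitrary nonrandom index $i=i(m,n)$.

Given $\sigma_1,\ldots,\sigma_m$, the errors $\varepsilon_{is}-\bar\varepsilon_s$, $s\le n$, of the $i$th regression are i.i.d.\ centered normal with variance
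\[
v_i=(1-2/m)\sigma_i^2+m^{-2}\sum_{j=1}^m\sigma_j^2=\sigma_i^2\{1+O(1/m)\}.
\]
Hence $\nu\hat\sigma_i^2/v_i\sim\chi_\nu^2$, and $a=\sigma_i/\hat\sigma_i$ tends to $1$ in probability. By Lemma \ref{lem-mode}, $b=M/(\sqrt{\hat\rho}\,\sigma_i)$ tends to $0$ in probability. Now $T_i=a(T_i^\circ-b)$ by \eqref{identity}. Also $2F(-|x|)=1-|2F(x)-1|$ for both $F=F_\nu$ and $F=\Phi$. Therefore
\[
|p_i-p_i^\circ|\le2\sup_{x\in\mathbb R}\big|F_\nu\{a(x-b)\}-\Phi(x)\big| .
\]
By P\'olya's theorem, the right side, as a function of $(\nu,a,b)$, tends to zero as $(\nu,a,b)\to(\infty,1,0)$. It is thus $\oP$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-signal}]
Write $T_1^\circ=Z_1+\mu$, where $\mu=\sqrt n\alpha_1/(\sqrt{\hat\rho}\,\sigma_1)$ is independent of $Z_1$. Because $q<1$, Condition (x) forces $t_0>0$, and we can choose $c\in(0,t_0/2)$ with $2\Phi(2c-t_0)+c<2\Phi(-t_0)/q$. For large $n$ we have $\hat\rho\le4\rho$, so (x) gives
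\[
2F_\nu(-t_0)/q\le\PP\big(|Z_1+\sqrt{\hat\rho/\rho}\,\mu|>t_0\big)\le2\Phi(2c-t_0)+\PP(|\mu|>c).
\]
The left side tends to $2\Phi(-t_0)/q$, so $\PP(|\mu|>c)\ge c$ for large $n$. For such $n$, the symmetry of $Z_1$ yields $\PP(|T_1^\circ|>t)\ge c\,\Phi(c-t)$ for every $t>0$.

By l'H\^opital's rule, $\Phi(c-t)/\Phi(-t)\to\infty$ as $t\to\infty$. Fix $t>0$ with $c\,\Phi(c-t)\ge6\Phi(-t)/q$, and take $x_0=2\Phi(-t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
The $p_i^\circ$ are i.i.d., so Chebyshev's inequality and Lemmas \ref{lem-p} and \ref{lem-signal} give
\[
\frac{R(2x_0)}m\ge\frac{\#\{i:p_i^\circ<x_0\}}m-D_{x_0}\ge\frac{3x_0}q-\oP .
\]
By \eqref{BH}, $\PP(\tau\ge2x_0)\to1$.

The variables $U_i=2\Phi(-|Z_i|)$, $i\le m$, are i.i.d.\ uniform on $(0,1)$, and $p_i^\circ=U_i$ whenever $\alpha_i=0$. For fixed $\epsilon>0$, the Glivenko--Cantelli theorem and Lemma \ref{lem-p} give
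\[
\frac{V(\tau)}m\le\frac{\#\{i:U_i<\tau+\epsilon\}}m+D_\epsilon\le\tau+\epsilon+\oP .
\]
Since $R(\tau)\ge m\tau/q$, on the event $\{\tau\ge2x_0\}$ we obtain
\[
\frac{V(\tau)}{1\vee R(\tau)}\le\frac{qV(\tau)}{m\tau}\le q+\frac{\epsilon}{2x_0}+\oP .
\]
The left side never exceeds one, so $\limsup\mathrm{FDR}_{m,n}(t^*)\le q+\epsilon/(2x_0)$. Letting $\epsilon\downarrow0$ completes the proof.
\end{proof}

\begin{remark}
{\rm The uniform kernel on $[-1,1]$ is named in \cite{Zhou} as an example for (vii), but its transform $\sin\omega/\omega$ is not absolutely integrable. The conclusion still holds for this kernel, by a device of Nadaraya \cite{Nadaraya}. Let $L$ be the supremum distance between the empirical and true distribution functions of the $A_i$. Then $\sup_x|\hat f(x)-\E\hat f(x)|\le L/h$. This is $\oP$ by (viii) and the inequality $\PP(L>y)\le2e^{-2my^2}$ \cite{Massart}. The integral in \eqref{fourier} still bounds $2\pi\sup_x|\E\hat f(x)-f_n(x)|$. Hence $\Delta=\oP$, and the rest of the proof is unchanged.}
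\end{remark}

\end{document}
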